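# Neural networks and polynomial features

Claude

*Autonomous unpublished manuscript*

**Abstract.** No feature map linearizes a neural network much better than the monomials do. Consider any class of classifiers on $\mathbb R^d$ that applies an unconstrained affine layer with $k$ outputs, followed by a continuous function from a fixed family. Let $D$ be the degree needed to match the signs of that family with polynomials. For $d\ge 2k+2$, the number of features needed to turn the class into halfspaces (its dimension complexity, or sign-rank) lies between $\binom{d-2k-2+D}{D}$ and $\binom{d+D}{D}$, and is infinite when $D$ is. The features may be arbitrary and may depend on the sample. This also determines the activations whose networks are linear classifiers in some finite dimension. Rational activations qualify, whereas two sigmoid, tanh, GELU or ReLU nodes on six inputs already need unboundedly many features.

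## 1 Overview

A standard way to learn a class of classifiers is to map inputs to feature vectors so that every classifier becomes a halfspace. Ben-David, Eiron and Simon (2002) raised the question of which classes admit such a map with few features, and showed by counting that most do not. This paper answers the question for classes that begin with a dense affine layer. These are the *multi-index models*, and they include all fully connected networks.

Let $\mathcal G$ be a nonempty family of continuous functions $\mathbb R^k\to\mathbb R$, called *links*, and set
$$\mathcal H_d(\mathcal G):=\{x\mapsto g(Wx+b)\ :\ g\in\mathcal G,\ W\in\mathbb R^{k\times d},\ b\in\mathbb R^k\}.$$
For a network, $k$ is the width of the first layer and the link is everything after the first affine map.

The *dimension complexity* $\operatorname{dc}(\mathcal H)$ is the least $r\ge1$ such that every finite $X\subset\mathbb R^d$ has maps $\varphi:X\to\mathbb R^r$ and $\psi:\mathcal H\to\mathbb R^r$ with
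$$\langle\varphi(x),\psi(h)\rangle\,h(x)>0\qquad\text{whenever }h(x)\ne0 .$$
The *threshold degree* $\deg(g)$ is the least degree of a nonzero polynomial $P$ with $Pg\ge0$ on $\mathbb R^k$, and $\deg(\mathcal G):=\sup_{g\in\mathcal G}\deg(g)$. Either quantity may be infinite.

### 1.1 Main results

The first theorem says that threshold degree determines dimension complexity, up to a fixed shift in the number of inputs.

**Theorem 1.1.** *Let $\mathcal G$ be any family of links on $\mathbb R^k$, let $D:=\deg(\mathcal G)$, and let $d\ge2k+2$.*

1. *If $D=\infty$, then $\operatorname{dc}(\mathcal H_d(\mathcal G))=\infty$.*
2. *If $D<\infty$, then*
$$\max\left\{D+1,\ \binom{d-2k-2+D}{D}\right\}\ \le\ \operatorname{dc}(\mathcal H_d(\mathcal G))\ \le\ \binom{d+D}{D}.$$

The upper bound holds for every $d$ and uses the monomials of degree at most $D$. For a fixed family with $D<\infty$, the dimension complexity is therefore asymptotic to $d^D/D!$ as $d\to\infty$. The polynomial kernel is optimal, including the leading constant. The competing features are unrestricted: they need not be continuous, bounded or computable, and no margin is required.

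The second theorem identifies the activations for which finitely many features suffice.

**Theorem 1.2.** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous, with a nonzero derivative at some point. The following are equivalent.*

1. *Every architecture with activation $\sigma$ has finite dimension complexity.*
2. *The networks $c_0+c_1\sigma(w_1^\top x+b_1)+c_2\sigma(w_2^\top x+b_2)$ on $\mathbb R^6$ have finite dimension complexity.*
3. *Some nonzero polynomial $Q$ satisfies $Q(s,t)\,(t-\sigma(s))\ge0$ for all $s,t\in\mathbb R$.*

A rational activation $p/q$ with $q>0$ satisfies the third condition with $Q=q(s)t-p(s)$. So does the cube root, with $Q=t^3-s$. The usual activations do not.

**Corollary 1.3.** *Networks with two hidden nodes and six inputs have infinite dimension complexity for each of the following activations: sigmoid, tanh, softplus, GELU, SiLU, ReLU, leaky ReLU and ELU.*

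Two nodes are the fewest possible here, since a single monotone node computes a halfspace.

### 1.2 Auxiliary results

Theorem 1.1 needs some gap between $d$ and $k$. Without one, features that are not polynomials can do infinitely better.

**Proposition 1.4.** *The link $g(u)=\min\{u_1,u_2\}$ has $\deg(g)=\infty$, and yet $\operatorname{dc}(\mathcal H_2(\{g\}))\le12$.*

For ReLU networks, the infinite value comes from points close to the decision boundary. Fix an architecture whose nodes have weights and bias of total absolute value at most $1$. Telgarsky (2017, Theorem 1.1) approximates each such network within $\gamma$ on $[-1,1]^d$ by a rational function with positive denominator and degree polylogarithmic in $1/\gamma$. The numerator has the right sign wherever the margin exceeds $\gamma$, so polylogarithmically many features handle those points. Corollary 1.3 shows that the dependence on $\gamma$ cannot be removed. The proof uses compactness and gives no rate of growth.

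### 1.3 Related work

Dimension complexity is the supremum of the sign-ranks of the finite submatrices of a class. The classical lower bounds come from VC dimension, from the spectral method of Forster (2002), and from the absence of large monochromatic rectangles. Hatami et al. (2022) showed that these three methods give only constant bounds for semialgebraic classes of fixed complexity, such as a fixed ReLU architecture. Frick, Hosseini and Vasileuski (2026) have since developed a topological method.

The closest earlier results transfer threshold degree to sign-rank for particular Boolean functions. The method of Razborov and Sherstov (2010) does so when the degree bound has a smooth dual witness. Bun, Mande and Thaler (2019) applied it to intersections of two majorities on $d$ bits, obtaining $d^{\Omega(\log d)}$, and noted that no generic transfer theorem was known. Bun and Juvekar (2026) showed that the associated communication class is not closed under intersection. The corresponding question for constant sign-rank (Hatami et al., 2022; Göös et al., 2025) is the single link $\min\{u_1,u_2\}$ in Theorem 1.1. The contribution here is the general statement. It covers every link, including those with smooth decision boundaries, and gives the exact asymptotics whenever the answer is finite.

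Another line of work separates networks from kernel methods under convex losses or norm bounds, as the input dimension grows (Daniely and Malach, 2020; Kamath, Montasser and Srebro, 2020). Those bounds tolerate errors on part of the data, which Theorem 1.1 does not.

Several ideas in the proof are borrowed. The plan of symmetrizing until only polynomials remain is that of Minsky and Papert (1969), who also showed that polynomials cannot represent an intersection of two halfplanes. Lemma 2.1 is a combinatorial form of the Mautner phenomenon (Mautner, 1957). Lemma 2.2 uses a one-sided version of the games of Ehrenfeucht (1961), and the product argument of Shelah (1988). Lemma 3.1 follows the usual proof of Descartes' rule of signs, which divides by one term and differentiates.

### 1.4 Further notation

An *architecture* is a directed acyclic graph with a fixed number of inputs. Each node applies $\sigma$ to an affine function of its parents, the output is affine in the nodes and inputs, and all coefficients are free.

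The definition of $\operatorname{dc}$ ignores points where $h(x)=0$, so the lower bounds hold under any rule for ties. When the output has a free bias, ties can be removed on a finite sample, and the definition agrees with the usual one.

Throughout, $K$ is the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on $\mathbb N$. It is an ordered field containing $\mathbb R$, whose elements are classes of real sequences. A finite system of real polynomial inequalities that is solvable in $K$ is solvable in $\mathbb R$. An element of $K$ is *finite* if a real number bounds its absolute value. It then differs by an infinitesimal from a unique real number, its *standard part*.

For elements of $K$, the symbol $o(1)$ denotes an infinitesimal. The notation $a=O(b)$ means that $a/b$ is finite, $a\ll b$ that it is infinitesimal, and $a\asymp b$ that it is finite but not infinitesimal. These statements are pointwise, and no uniformity is implied.

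A subset of $\mathbb R^m$ is *Zariski dense* if no nonzero polynomial vanishes on it. When such a set is split into finitely many parts, one part is Zariski dense. A polynomial *vanishes to order $D$* at a point if all its derivatives of order below $D$ are zero there.

## 2 Replacing arbitrary features with shift-invariant features

The lower bound has two stages. The first, carried out in this section, finds an approximate grid of inputs on which the given features look the same from every grid point.

### 2.1 A Ramsey lemma in the plane

Each direction of the grid uses a plane with coordinates $(x,y)$. Position in the grid is measured by $y-ax-b$, and the freedom to choose $x$, $a$ and $b$ is spent on invariance. Write $e:=(0,1)$.

**Lemma 2.1.** *Let $\theta$ map subsets of $\mathbb R^2$ to subsets of a fixed finite set, with $\theta(B)\subseteq\theta(B')$ whenever $B\subseteq B'$. For every $\epsilon>0$ there is a nonempty set $B$, contained in some strip $\{|y-ax-b|\le\epsilon\}$, with $\theta(B)=\theta(B+e)$.*

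*Proof.* Let $\Gamma$ be the group of maps $(x,y)\mapsto(2^jx+s,\ y+ax+b)$ with $j\in\mathbb Z$ and $s,a,b\in\mathbb R$. It is solvable, so its bounded functions have a right-invariant mean $\mathbb E_\gamma$ (von Neumann, 1929).

For powers of two $s$ and $h$, put $R(s,h):=[-s,s]\times[-h,h]$. By invariance, the number
$$f(h):=\mathbb E_\gamma\,|\theta(\gamma\gamma'R(s,h))|$$
depends on neither $s$ nor $\gamma'\in\Gamma$. Since $f$ is monotone and bounded, some power of two $h\le\min\{1,\epsilon\}$ has $f(h)-f(h/2)<1/6$.

Let $B_0:=R(h/2,h/2)$ and $B_1:=R(2,h)$, and define $T(x,y):=(x+1,y)$ and $S(x,y):=(x,y+x)$. The sets $B_0$, $TB_0$ and $SB_0$ all lie in $B_1$, so
$$STB_0\subseteq SB_1\supseteq SB_0\subseteq B_1\supseteq TB_0\subseteq TB_1\supseteq TSB_0 .$$
Apply $\gamma$ and then $\theta$ to this chain. Across each of the six inclusions, the cardinality grows by a nonnegative integer of mean less than $1/6$. Hence for some $\gamma$ all six are equalities.

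Take $B:=\gamma TSB_0$, which lies in a strip of the required form. The map $ST$ is $TS$ followed by translation by $e$, and $\gamma$ commutes with this translation. Thus $\gamma STB_0=B+e$. ∎

Call points $p_i=(x_i,y_i)$, for $0\le i\le N$, an *$\epsilon$-progression* if some $a,b$ satisfy $|y_i-ax_i-b-i|\le\epsilon$ for all $i$.

**Lemma 2.2.** *For all $n,N,q\ge1$ and $\epsilon>0$ there is a finite $\Omega\subset\mathbb R^2$ with the following property. For every $q$-coloring $\chi$ of $(\Omega^N)^n$, there are $\epsilon$-progressions $p^1,\dots,p^n$ of $N+1$ points of $\Omega$ such that $\chi$ is constant on the $2^n$ tuples obtained by deleting the first or the last point of each.*

*Proof.* Start with $n=1$ and a coloring of all of $(\mathbb R^2)^N$. For $B\subseteq\mathbb R^2$, define the *type* of a tuple $p$ of $i$ points by downward recursion:
$$t_B(p):=\chi(p)\ \text{ if }i=N,\qquad t_B(p):=\{t_B(p,p'):p'\in B+ie\}\ \text{ if }i<N.$$
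Each length has finitely many possible types. Let $\preceq$ be equality at length $N$. At shorter lengths, let $t\preceq t'$ mean that each member of $t$ is $\preceq$ some member of $t'$. This is a preorder, and downward induction shows that $B\subseteq B'$ implies $t_B(p)\preceq t_{B'}(p)$.

Apply Lemma 2.1 to $\theta(B):=\{t:t\preceq t_B(\varnothing)\}$. The resulting set has $t_B(\varnothing)\preceq t_{B+e}(\varnothing)$. Choose any $p_0\in B$. Suppose, for some $i<N$, that points $p_j\in B+je$ have been chosen for $j\le i$ with
$$t_B(p_0,\dots,p_{i-1})\preceq t_{B+e}(p_1,\dots,p_i).$$
The left side contains $t_B(p_0,\dots,p_i)$. So some $p_{i+1}\in B+(i+1)e$ gives the same relation with $i+1$ in place of $i$. At $i=N$ the relation reads $\chi(p_0,\dots,p_{N-1})=\chi(p_1,\dots,p_N)$, and the points form an $\epsilon$-progression. Since the space of $q$-colorings is compact, one finite $\Omega$ works for all of them.

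For general $n$, let $\Omega_i$ be the set just obtained for $q^{\prod_{j<i}|\Omega_j|^N}$ colors, and let $\Omega:=\bigcup_i\Omega_i$. Color $p\in\Omega_n^N$ by the function $\chi(\cdot,\dots,\cdot,p)$ on $\prod_{j<n}\Omega_j^N$, and choose $p^n$ for this coloring. Fix the last argument to be $p^n$ without its last point, choose $p^{n-1}$ in the same way, and continue down to $p^1$. ∎

### 2.2 Passing to the limit

Coloring grids by finer and finer properties of their feature vectors leads to exact invariance over $K$. The details are in Appendix A.

**Lemma 2.3.** *Suppose $d=2n+m$ and $\operatorname{dc}(\mathcal H_d(\mathcal G))\le r$. Then there are a map $\Phi:\mathbb Z^n\times\mathbb Z^m\to K^r$ and a field $\mathbb F$ of functions $\mathbb Z^n\to K$, under pointwise operations, with the following properties.*

1. *$\mathbb F$ is closed under translation and contains every coordinate $\Phi_i(\cdot,z)$. Each member of $\mathbb F$ has constant sign.*
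2. *For nonzero $\kappa\in\mathbb F$ and $t\in\mathbb Z^n$, the ratio $\kappa(u+t)/\kappa(u)$ is infinitesimal for all $u$, infinite for all $u$, or $1+o(1)$ for all $u$.*
3. *For every $g\in\mathcal G$ and every real affine map $A:\mathbb R^{n+m}\to\mathbb R^k$, some $\psi\in K^r$ satisfies $\langle\Phi(u,z),\psi\rangle\,g(A(u,z))>0$ whenever $g(A(u,z))\ne0$.*

## 3 Replacing shift-invariant features with polynomials

The second stage extracts polynomials from $\Phi$ and counts them. The three lemmas below are proved in Appendix B.

### 3.1 Dividing and differencing

Linear combinations of members of $\mathbb F$ behave like sums of polynomials times very steep exponentials. Such a sum can switch from one polynomial to another across a hyperplane, as happens in Proposition 1.4. The directions of these hyperplanes are fixed by the features, so a ray in a generic direction leaves them all behind.

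Given $\tau\in\mathbb Z^n$, say that a statement about points of $\mathbb Z^n$ holds *eventually* if, for each $u$, it holds at $u+j\tau$ for all large integers $j$.

**Lemma 3.1.** *For all $r$ and $n$ there is an integer $q$ with the following property. Given $\kappa_1,\dots,\kappa_r\in\mathbb F$, there are a set $\mathcal K$ of at most $q$ positive members of $\mathbb F$, and at most $q$ hyperplanes through the origin of $\mathbb R^n$. For each $\tau\in\mathbb Z^n$ outside these hyperplanes, every $K$-linear combination $F$ of the $\kappa_i$ is eventually zero, or eventually satisfies*
$$F(u)=c\,\kappa(u)\,\big(P(u)+o(1)\big)$$
*for some positive $c\in K$, some $\kappa\in\mathcal K$, and some nonzero real polynomial $P$ of degree less than $r$.*

### 3.2 From signs to zeros

Take $n=k+1$. The link reads $k$ directions of the grid and is constant along the remaining direction $\tau$. The other $m=d-2k-2$ inputs $z$ translate the link by $Mz$. When the sign pattern of the link is shrunk toward the point $Mz$, any polynomial following it acquires a zero of high order there.

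**Lemma 3.2.** *Suppose $d=2k+2+m$ and $\operatorname{dc}(\mathcal H_d(\mathcal G))\le r$. Let $g\in\mathcal G$, and let $D$ be an integer with $1\le D\le\deg(g)$. Then there are an integer $q$, a Zariski dense set $Z\subseteq\mathbb Z^m$, vectors $\psi_M\in K^r$ for $M\in\mathbb Z^{k\times m}$, and $K$-linear maps*
$$L_{z,1},\dots,L_{z,q}:K^r\to\{\text{polynomials in }K[x_1,\dots,x_k]\text{ of degree}<r\}\qquad(z\in Z)$$
*with the following property. For all $z\in Z$ and all $M$, some index $i$ has $L_{z,i}\psi_M=c\,(P+o(1))$ coefficientwise, where $c>0$ and $P$ is a nonzero real polynomial vanishing to order $D$ at $Mz$.*

### 3.3 Counting

Nothing is yet known about how $L_{z,i}$ depends on $z$. However, vanishing is a linear condition, and linear algebra can replace this dependence by a polynomial one. The outcome is a space of at most $r$ dimensions that contains, for each $M$, a nonzero polynomial vanishing to order $D$ along $\{x=Mz\}$. Such a space must be large.

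**Lemma 3.3.** *The conclusion of Lemma 3.2 implies $r\ge\binom{m+D}{D}$.*

### 3.4 Proof of Theorem 1.1

Suppose $\operatorname{dc}(\mathcal H_d(\mathcal G))=r<\infty$. A nonzero polynomial of degree less than $r$ cannot vanish to order $r$. So Lemma 3.2 gives $\deg(g)\le r-1$ for every $g\in\mathcal G$. This proves part 1 and the bound $r\ge D+1$. The other lower bound is trivial if $D=0$. Otherwise it follows from Lemmas 3.2 and 3.3, applied to a link of threshold degree $D$.

For the upper bound, take $h(x)=g(Wx+b)$, a finite set $X$, and a nonzero polynomial $P$ of degree at most $D$ with $Pg\ge0$. Let $P_\delta(u)$ be the average of $P$ over the ball of radius $\delta$ around $u$. This is a polynomial of degree at most $D$.

For small $\delta$, the link has constant sign on the ball around $Wx+b$ for each $x\in X$ with $h(x)\ne0$. Since $P$ vanishes on no ball, $P_\delta(Wx+b)\,h(x)>0$ at these points. Finally, $P_\delta(Wx+b)$ is a linear combination of the $\binom{d+D}{D}$ monomials in $x$ of degree at most $D$. ∎

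## 4 Classifying activation functions

One observation is used twice below: a pointwise limit of links of threshold degree at most $D$ has threshold degree at most $D$. To see this, normalize the polynomials and pass to a convergent subsequence.

### 4.1 Proof of Theorem 1.2

Statement 1 clearly implies statement 2.

Assume statement 2. By Theorem 1.1, the links $c_0+c_1\sigma(u_1)+c_2\sigma(\lambda u_2+b)$ have bounded threshold degree. Choose $b$ with $\sigma'(b)\ne0$. As $\lambda\to0$,
$$\frac{\sigma(\lambda u_2+b)-\sigma(b)}{\lambda\sigma'(b)}-\sigma(u_1)\ \longrightarrow\ u_2-\sigma(u_1).$$
The limit has finite threshold degree, which is statement 3.

Now assume statement 3. For rational $\sigma$, the network can be collapsed to a single rational function, as in Telgarsky (2017). In general, resultants take the place of common denominators.

Write $Q=q(t)Q_1(s,t)$, where $Q_1$ has no nonconstant factor in $t$ alone. If $q$ changed sign at $t_0$, then so would $Q(s,\cdot)$ for all but finitely many $s$, forcing $\sigma\equiv t_0$. Hence $q$ does not change sign, and $Q$ may be replaced by $\pm Q_1$.

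Let $\ell(s)$ be the leading coefficient of $Q$ in $t$. Where $\ell(s)\ne0$, it is positive, and $\sigma(s)$ is the only real root of $Q(s,\cdot)$ of odd multiplicity.

It suffices to treat the network $f_\theta$ with $N$ ordered nodes and all forward connections. The claim, proved by induction on $N$ for any number of inputs, is that some nonzero polynomial $R(x,\theta)$ satisfies $R(x,\theta)f_\theta(x)\ge0$. For $N=0$ take $R=f_\theta(x)$.

For $N>0$, write $f_\theta(x)=f'_{\theta'}(x,\sigma(w^\top x+b))$, where $f'$ has one more input and one fewer node. Let $R'(x,t,\theta')$ be its polynomial, of degree $j$ in $t$. Form the resultant in $t$,
$$R_0(x,s,\theta')=\ell(s)^j\prod_{t\,:\,Q(s,t)=0}R'(x,t,\theta'),$$
where complex roots are counted with multiplicity. This polynomial is nonzero, since a common factor of $Q$ and $R'$ would involve $t$ alone. Pairing conjugate roots and repeated roots shows that $R_0$ is a nonnegative multiple of $R'(x,\sigma(s),\theta')$ wherever $\ell(s)\ne0$.

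Set $R:=R_0(x,w^\top x+b,\theta')$, which is nonzero because $b$ is a free variable. Then $Rf_\theta\ge0$ on a dense set, and hence everywhere. This proves the claim.

For a dense set of $\theta$, the polynomial $R(\cdot,\theta)$ is nonzero. By the observation above, every $f_\theta$ has threshold degree at most the degree of $R$. The upper bound from Section 3.4 now gives statement 1. ∎

### 4.2 Proof of Corollary 1.3

Statement 3 forces $Q(s,\sigma(s))=0$. This excludes the first five activations, which are transcendental.

Each of the other three agrees with a rational function $\rho$ on an interval, but not everywhere. Over $\mathbb R(s)$, write $Q=(t-\rho(s))^jQ_1$ with $Q_1(s,\rho(s))\not\equiv0$. The sign change on that interval makes $j$ odd. Then $Q(s,\cdot)$ changes sign at $\rho(s)$ for all but finitely many $s$, so $\sigma=\rho$, a contradiction. ∎

## 5 Summary of examples

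The table applies Theorem 1.1 to some familiar classes. Finite entries are asymptotic as $d\to\infty$.

| Class | Threshold degree | Dimension complexity |
|---|---|---|
| Slabs | $2$ | $d^2/2$ |
| Single-index models with $j$ sign changes | $j$ | $d^j/j!$ |
| Parities of $k$ halfspaces | $k$ | $d^k/k!$ |
| One hidden layer of $k\ge2$ nodes, activation $s^p$ | $p$ | $d^p/p!$ |
| Two nodes from Corollary 1.3 | $\infty$ | $\infty$ for $d\ge6$ |

In the first two rows, each sign change requires a root. In the third, the polynomial must vanish on every coordinate hyperplane. In the fourth, it must be divisible by the irreducible polynomial $u_1^p+u_2^p-1$ when that is the link.

*Proof of Proposition 1.4.* Suppose $P\ne0$ and $P(u)\min\{u_1,u_2\}\ge0$. The top-degree form $P_0$ of $P$ is nonnegative on the first quadrant and nonpositive on the other three. If $P_0$ is even, it vanishes on the first quadrant. If it is odd, it vanishes on the second. Both are impossible.

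For the upper bound, each labeling of a finite planar sample is realized by a generic pair of affine functions $\ell_1,\ell_2$. Their zero lines meet at a point with first coordinate $a$. On either side of the line $x_1=a$, the labels are the signs of one of $\ell_1$, $\ell_2$, $\ell_1\ell_2$ and $-1$. Call these polynomials $P_+$ on the right and $P_-$ on the left.

For large $\lambda$, the function $\lambda^{x_1-a}P_++P_-$ has the correct signs. One $\lambda$ serves all of the finitely many labelings. The features are the six monomials of degree at most two and their products with $\lambda^{x_1}$. ∎

## 6 Open problems

1. What is the least gap between $d$ and $k$ for which part 1 of Theorem 1.1 holds? Is the upper bound in part 2 exact for large $d$?
2. When the threshold degree is infinite, how fast does the number of features grow with the sample size, for instance for two sigmoid nodes?
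3. Which feature maps are optimal when the first layer is constrained, as in convolutional networks?

## A Deferred material from Section 2

*Proof of Lemma 2.3.* Introduce variables $X_{u,z,i}$ for $u\in\mathbb Z^n$, $z\in\mathbb Z^m$ and $i\le r$. A *test* consists of two polynomials $R,R'$ over $\mathbb Q$ in these variables and an integer $J\ge2$. Its value on a real assignment is
$$\big(\operatorname{sign}R,\ \ \lfloor J\ln|R/R'|\rfloor\bmod J^2\big),$$
with the second entry omitted if $RR'=0$. Each test has finitely many values. There are countably many tests, so enumerate them.

Fix $s\ge1$. Choose $L\ge s$ so that the first $s$ tests involve only $u\in[-L,L]^n$ and $z\in Z_s:=\mathbb Z^m\cap[-L,L]^m$. Take $\Omega$ from Lemma 2.2 with $N=2L+1$, $\epsilon=1/s$, and one color for each joint value of these tests. Let $\varphi_s,\psi_s$ represent $\mathcal H_d(\mathcal G)$ in dimension $r$ on the finite set $\Omega^n\times Z_s\subset\mathbb R^d$.

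Index $N$-tuples by $-L,\dots,L$. Color $(p^1,\dots,p^n)$ by the values of the first $s$ tests at
$$X_{u,z,i}=\varphi_s(p^1_{u_1},\dots,p^n_{u_n},z)_i .$$
Lemma 2.2 provides progressions, which are indexed by $-L,\dots,L+1$. With these, put
$$p(u):=(p^1_{u_1},\dots,p^n_{u_n}),\qquad \Phi_s(u,z):=\varphi_s(p(u),z).$$
The first $s$ tests take the same values on $\Phi_s$ and on its shift by any standard basis vector of $\mathbb Z^n$. A shift of a test is again a test. Hence, for each test and each $u$, the values on $\Phi_s$ and on $\Phi_s(\cdot+u,\cdot)$ agree for all large $s$.

Let $\Phi(u,z)\in K^r$ be the class of the sequence $(\Phi_s(u,z))_s$. Consider the ring generated over $\mathbb Q$ by the translates of all the functions $\Phi_i(\cdot,z)$. By the first entry of the tests, each member has constant sign, so it is either zero or nowhere zero. Quotients of members therefore form a field $\mathbb F$ with property 1.

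Let $\kappa\in\mathbb F$ be nonzero, and put $\rho(u):=\kappa(u+t)/\kappa(u)$. By the second entry of the tests, for every $J$ either $|\ln\rho(u)|\le1/J$ or $|\ln\rho(u)|\ge J-1/J$. So $\rho(u)$ is infinitesimal, infinite, or $1+o(1)$. The alternative does not depend on $u$, because $\rho-2$ and $\rho-1/2$ have constant sign. This is property 2.

By the definition of a progression, some affine map $\pi_s:\mathbb R^{2n}\to\mathbb R^n$ has $\|\pi_s(p(u))-u\|_\infty\le1/s$ for all $u$ in the grid. Given $g$ and $A$, the function $h_s(p,z):=g(A(\pi_s(p),z))$ belongs to $\mathcal H_d(\mathcal G)$. If $g(A(u,z))\ne0$, then $h_s(p(u),z)$ has the same sign for large $s$, by continuity. The class $\psi$ of the sequence $(\psi_s(h_s))_s$ gives property 3. ∎

## B Deferred material from Section 3

### B.1 Proof of Lemma 3.1

Call a positive $\kappa\in\mathbb F$ *flat* if $\kappa(u+t)/\kappa(u)=1+o(1)$ for all $u$ and $t$.

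**Lemma B.1.** *If $\kappa\in\mathbb F$ is positive and not flat, there is a nonzero $w\in\mathbb R^n$, called a slope of $\kappa$, such that*
$$\langle w,t\rangle>0\quad\Longrightarrow\quad\kappa(u)\ll\kappa(u+t)\qquad(u,t\in\mathbb Z^n).$$
*If also $\langle w,\tau\rangle\ne0$ and $c\in K$ is positive, then $c\kappa$ is eventually infinite or eventually infinitesimal.*

*Proof.* The set $C:=\{t:\kappa(u+t)=O(\kappa(u))\}$ does not depend on $u$ and is closed under addition. Since $\kappa$ is not flat, some $t_1$ has $\kappa(u)\ll\kappa(u+t_1)$ for all $u$. No positive multiple of $t_1$ lies in $C$.

It follows that $t_1$ is outside the convex cone generated by $C$, since a representation of $t_1$ could be taken with rational coefficients. This cone therefore lies in a halfspace $\{\langle w,\cdot\rangle\le0\}$, which proves the first claim.

For the second claim, replace $c\kappa$ and $w$ by $1/(c\kappa)$ and $-w$ if necessary, so that $\langle w,\tau\rangle>0$. Either $c\kappa$ is infinitesimal everywhere, or it is not infinitesimal at some $u_0$. In the latter case, $c\kappa(u+j\tau)$ is infinite as soon as $\langle w,u+j\tau-u_0\rangle>0$. ∎

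Let $S:=\{\pm e_1,\dots,\pm e_n\}$ and $\Delta_tH(u):=H(u+t)-H(u)$. Three facts about eventual statements are needed.

* Translates and finite conjunctions of eventual statements hold eventually.
* A real polynomial that vanishes eventually is zero, because its restriction to each ray is a polynomial.
* If every $\Delta_{e_i}H$ is eventually zero, then $H$ is eventually constant. If every $\Delta_{e_i}H$ is eventually infinitesimal, then eventually $H=C+o(1)$ for some $C\in K$.

For the third fact, telescoping extends the hypothesis to $\Delta_vH$ for each fixed $v$. Apply this on the ray through the origin, first with $v=\tau$ and then with arbitrary $v$.

The proof of Lemma 3.1 is by induction on $r$. The case $r=0$ is trivial, and a zero $\kappa_r$ can be dropped. Otherwise $|\kappa_r|\in\mathbb F$, and set $G:=F/|\kappa_r|$. For $t\in S$, the difference $\Delta_tG$ is a combination of the $r-1$ functions $\Delta_t(\kappa_i/|\kappa_r|)$ with $i<r$. The inductive hypothesis supplies a set $\mathcal K_t$ and some hyperplanes for each $t$.

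Let $\mathcal K':=\{1\}\cup\bigcup_t\mathcal K_t$. Keep all these hyperplanes. For each quotient of two members of $\mathcal K'$ that is not flat, fix a slope $w$ and add the hyperplane $w^\perp$. Put
$$\mathcal K:=\{|\kappa_r|\cdot\eta(\cdot-t):\eta\in\mathcal K',\ t\in S\}.$$
These choices do not depend on $F$, and their number is bounded in terms of $r$ and $n$.

If every $\Delta_tG$ is eventually zero, then $G$ is eventually constant and the lemma holds. Otherwise, each difference that is not eventually zero eventually has the form
$$\Delta_tG=\mu_t\,(P_t+o(1)),\qquad \mu_t=c_t\eta_t,$$
with $c_t>0$, $\eta_t\in\mathcal K_t$, and $P_t\ne0$ of degree less than $r-1$.

By flatness or by Lemma B.1, each ratio $\mu_t/\mu_{t'}$ is eventually infinite, or is eventually a fixed real number plus $o(1)$. So there is $s\in S$ such that, with $\mu:=\mu_s$, eventually
$$\Delta_tG=\mu\,(\tilde P_t+o(1))\qquad\text{for all }t\in S.\tag{B.1}$$
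Here each $\tilde P_t$ is a real polynomial of degree less than $r-1$, possibly zero, and $\tilde P_s=P_s\ne0$.

**Case 1: $\eta_s$ is flat.** Then $\mu$ can be replaced by the constant $c:=\mu(0)$ in (B.1). Differences commute, so $\Delta_{e_i}\tilde P_{e_j}=\Delta_{e_j}\tilde P_{e_i}$ holds eventually, and hence identically. Summing along lattice paths gives $Q:\mathbb Z^n\to\mathbb R$ with $\Delta_{e_i}Q=\tilde P_{e_i}$. All its $r$-fold differences vanish, so $Q$ is a polynomial of degree less than $r$.

By the third fact, eventually $G/c=Q+C+o(1)$ for some $C\in K$. Also $Q$ is not constant, since $P_s\ne0$. If $C$ is infinite, then $G=cC(1+o(1))$. If $C$ is finite, add its standard part to $Q$. Either way $F$ has the required form, with $\kappa=|\kappa_r|$.

**Case 2: $\eta_s$ is not flat.** Let $w$ be its slope, so that $\langle w,\tau\rangle\ne0$.

The first step is to show $\langle w,s\rangle>0$. Choose $t\in S$ with $\langle w,t\rangle>0$, and consider the identity
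$$\Delta_sG(u+t)-\Delta_sG(u)=\Delta_tG(u+s)-\Delta_tG(u).$$
Eventually the left side is $\mu(u+t)(P_s(u+t)+o(1))$, and the right side is $O(\mu(u+s)+\mu(u))$. If $\langle w,s\rangle\le0$, the right side is infinitesimal relative to $\mu(u+t)$. Then $P_s$ vanishes eventually, a contradiction.

Now sum (B.1) along a lattice path. For each $v\in\mathbb Z^n$ this gives an integer $\ell_v\ge0$ such that eventually
$$G(u+v)-G(u)=O\big(\mu(u+\ell_vs)\big).\tag{B.2}$$
Write $\ell:=\ell_\tau$.

Suppose first that eventually $G(u)=O(\mu(u+\ell s))$. Then eventually
$$G(u)=G(u-(\ell+2)s)+\sum_{i=1}^{\ell+2}\Delta_sG(u-is)=\mu(u-s)\big(P_s(u-s)+o(1)\big),$$
because every term other than $i=1$ is $O(\mu(u-2s))$. So $F$ has the required form.

Otherwise there is a point $u_0$ for which the sequences
$$a_j:=G(u_0+j\tau),\qquad b_j:=\mu(u_0+\ell s+j\tau)$$
satisfy $b_j\ll a_j$ for infinitely many $j$. By (B.2), $a_{j+1}-a_j=O(b_j)$ for all $j\ge j_0$, say.

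* If $\langle w,\tau\rangle<0$, then $b_j$ decreases. Take $C:=a_{j_1}$ for some $j_1\ge j_0$ with $b_{j_1}\ll a_{j_1}$.
* If $\langle w,\tau\rangle>0$, then $b_j$ increases and $a_j-a_{j_0}=O(b_j)$. Hence $b_j\ll a_{j_0}$ for infinitely many $j$, and so for all $j$. Take $C:=a_{j_0}$.

In both cases $C\ne0$, and for all large $j$ both $b_j\ll C$ and $a_j=C(1+o(1))$.

For any $u'$, there is a fixed integer $J$ with $\mu(u'+j\tau)\ll b_{j+J}$ for all $j$. So $\mu\ll C$ eventually. Applying (B.2) on the ray through $u_0$, for each $v$, shows that eventually $G=C(1+o(1))$. Again $F$ has the required form. ∎

### B.2 Proof of Lemma 3.2

Let $\|Q\|$ be the largest absolute value of a coefficient of $Q$. Call a polynomial $Q$ over $\mathbb R$ or $K$ *$\epsilon$-good at $x_0$* if $Q\ne0$ and $|\partial^\alpha Q(x_0)|\le\epsilon\|Q\|$ for all $|\alpha|<D$. Put $I_\nu:=\mathbb Z^k\cap[-\nu^2,\nu^2]^k$.

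**Lemma B.2.** *Fix $x_0\in\mathbb R^k$ and a real $\epsilon>0$. For all large integers $\nu$, every nonzero real polynomial $Q$ of degree less than $r$ satisfying*
$$Q(x_0+i/\nu^2)\,g(i/\nu)\ge0\qquad\text{for all }i\in I_\nu$$
*is $\epsilon$-good at $x_0$.*

*Proof.* Otherwise there are counterexamples $Q_\nu$ of norm one, for arbitrarily large $\nu$, and a fixed $\alpha$ with $|\alpha|<D$ and $|\partial^\alpha Q_\nu(x_0)|>\epsilon$. Consider the polynomial $y\mapsto Q_\nu(x_0+y/\nu)$. Its coefficient of $y^\alpha$ has size at least a positive constant times $\nu^{-|\alpha|}$. Its coefficients of degree $D$ or more have size at most a constant times $\nu^{-D}$.

Normalize these polynomials and pass to a convergent subsequence. The limit $P$ is nonzero and has degree less than $D$. The points $i/\nu$ become dense in $\mathbb R^k$ and $g$ is continuous, so $Pg\ge0$. This contradicts $D\le\deg(g)$. ∎

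To prove Lemma 3.2, take $\Phi$ from Lemma 2.3 with $n=k+1$. For each $z\in\mathbb Z^m$, apply Lemma 3.1 to the coordinates of $\Phi(\cdot,z)$. This gives a set $\mathcal K_z$ and at most $q$ hyperplanes.

Each hyperplane contains at most $k$ of the vectors $(a,a^2,\dots,a^k,1)$ with $a\in\{0,\dots,qk\}$. So for each $z$, one of these vectors avoids all the hyperplanes. Hence a single such vector $\tau$ works for all $z$ in a Zariski dense set $Z$. Every $u\in\mathbb Z^n$ is uniquely $(v,0)+j\tau$, where $v\in\mathbb Z^k$ and $j\in\mathbb Z$ are linear in $u$.

Fix a real $\epsilon>0$, finitely many $z\in Z$, and finitely many $M$. Choose $\nu$ large enough for Lemma B.2 at all the points $Mz$, and also so that $g(i/\nu)\ne0$ for some $i\in I_\nu$. Property 3 of Lemma 2.3 gives vectors $\psi_M$ such that
$$F_{z,M}(u):=\langle\Phi(u,z),\psi_M\rangle\quad\text{has the sign of}\quad g(v/\nu-\nu Mz)$$
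wherever the latter is nonzero. In particular, $F_{z,M}$ is nonzero on an entire ray. By Lemma 3.1, eventually $F_{z,M}=c\,\kappa\,(P+o(1))$, where $c$, $\kappa\in\mathcal K_z$ and $P$ depend on $(z,M)$.

Let $U:=\{v\in\mathbb Z_{\ge0}^k:\|v\|_1<r\}$. Polynomials of degree less than $r$ can be interpolated uniquely on $U$. Choose one $j$ so large that the following hold for each of the finitely many pairs $(z,M)$:

* the formula for $F_{z,M}$ holds at $(v,0)+j\tau$ for all $v\in U\cup(\nu^2Mz+I_\nu)$;
* the polynomial $Q(x):=P((\nu^2x,0)+j\tau)$ is nonzero.

Since $c\kappa>0$, the polynomial $Q$ satisfies the hypothesis of Lemma B.2 at $x_0=Mz$. So it is $\epsilon$-good there.

For $\kappa\in\mathcal K_z$ and $\psi\in K^r$, let $L_{z,\kappa}\psi$ be the polynomial of degree less than $r$ with
$$(L_{z,\kappa}\psi)(v/\nu^2)=\frac{\langle\Phi(u,z),\psi\rangle}{\kappa(u)},\qquad u=(v,0)+j\tau,\quad v\in U.$$
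This is linear in $\psi$. For the $\kappa$ belonging to $(z,M)$, it gives $L_{z,\kappa}\psi_M=c\,(Q+o(1))$, which is $2\epsilon$-good at $Mz$.

Thus, for the chosen $z$ and $M$, there are linear maps $L_{z,1},\dots,L_{z,q}$ and vectors $\psi_M$ such that each pair $(z,M)$ has an index $i$ with $L_{z,i}\psi_M$ being $2\epsilon$-good at $Mz$. This is a finite system of polynomial inequalities, so it also has a real solution.

Let the finite sets exhaust $Z$ and $\mathbb Z^{k\times m}$ while $\epsilon\to0$, and take the classes in $K$ of these real solutions. For each $(z,M)$, the ultrafilter selects one of the $q$ indices. For that index, $L_{z,i}\psi_M$ is $\epsilon$-good at $Mz$ for every real $\epsilon>0$. Dividing by its norm and taking standard parts gives the required polynomial. ∎

### B.3 Proof of Lemma 3.3

The last step of the proof uses Galligo's theorem on generic initial ideals. The following form is obtained by applying Theorems 15.18, 15.20 and 15.23 of Eisenbud (1995) to the ideal generated by $V$.

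**Theorem B.3.** *Let $V$ be a space of real homogeneous polynomials of one degree in $N$ variables. For all linear coordinates $y_1,\dots,y_N$ in a nonempty Zariski open set, the following holds for the lexicographic order with $y_1>\dots>y_N$. The set of leading monomials of members of $V$ is closed under replacing a factor $y_j$ by $y_i$ with $i<j$.*

Assume $m\ge1$, since otherwise there is nothing to prove. Fix an ultrafilter $\mathcal U$ on $\mathbb Z^{k\times m}$ that contains the complement of the zero set of every nonzero real polynomial. Say that a statement holds for *most* $M$ if it holds on a set in $\mathcal U$. For each $z\in Z$, one index $i$ works for most $M$. Write $L_z$ for that map and $c(z,M)$ for the corresponding factor.

**Step 1: removing the factors.** Call $z$ and $z'$ equivalent if some nonzero $\beta\in K$ has $c(z,M)\asymp\beta\,c(z',M)$ for most $M$. There are at most $r$ equivalence classes.

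To see this, note that for each $z$ some coefficient $\lambda_z(\psi)$ of $L_z\psi$ satisfies $\lambda_z(\psi_M)\asymp c(z,M)$ for most $M$. Any $r+1$ of these functionals obey a nontrivial relation $\sum_z\beta_z\lambda_z=0$ over $K$. For most $M$, two nonzero terms $\beta_z\lambda_z(\psi_M)$ must then be related by $\asymp$. There are finitely many pairs, so one pair works for most $M$, and that pair is equivalent.

Replace $Z$ by a Zariski dense class, and fix $z_*$ in it. Divide $\psi_M$ by $c(z_*,M)$, and rescale each $L_z$ by a constant. Then each $z\in Z$ has $c(z,M)\asymp1$ for most $M$. For those $M$, the standard part of $L_z\psi_M$ is a nonzero real polynomial vanishing to order $D$ at $Mz$.

**Step 2: making $M$ generic.** Let $E$ be the ultrapower of $\mathbb R$ along $\mathcal U$. The identity map defines a matrix $\mathbf M\in E^{k\times m}$ whose entries are algebraically independent over $\mathbb R$. For each $z\in Z$, the standard parts from Step 1 define a nonzero polynomial $P_z\in E[x]$. It has degree less than $r$ and vanishes to order $D$ at $\mathbf Mz$.

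Any $r+1$ coefficients of the polynomials $P_z$, for $z\in Z$, are linearly dependent over $\mathbb R$. Indeed, take a $K$-linear relation among the corresponding functionals, scale its largest coefficient to one, and take standard parts. So there are $\xi_1,\dots,\xi_{r'}\in E$, linearly independent over $\mathbb R$ and with $r'\le r$, such that each $P_z$ equals $\sum_i\xi_ip_{z,i}$ for real polynomials $p_{z,i}$ of degree less than $r$.

**Step 3: making the dependence on $z$ polynomial.** For unknown real polynomials $p_1,\dots,p_{r'}$ of degree less than $r$, consider the equations
$$\sum_i\xi_i\,(\partial^\alpha p_i)(\mathbf Mz)=0\qquad(|\alpha|<D).$$
Expanded in a basis of $E$ over $\mathbb R$, they form a finite real linear system whose entries are polynomials in $z$. It has a nonzero solution for each $z$ in the Zariski dense set $Z$. Hence its columns are dependent over $\mathbb R(z)$, and clearing denominators gives a nonzero solution with $p_i\in\mathbb R[x,z]$.

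Let $V$ be the real span of these $p_i$, so that $\dim V\le r$. For a matrix $M$, consider the conditions
$$(\partial_x^\alpha f)(Mz,z)\equiv0\qquad(|\alpha|<D)$$
on $f\in V$. They form a linear system whose entries are polynomials in $M$. At $\mathbf M$ it has the nonzero solution $\sum_i\xi_ip_i$ over $E$. By algebraic independence, its minors of size $\dim V$ vanish identically.

Consequently, for every real $M$, the space $V$ contains a nonzero member of $I_M^D$, where $I_M$ is the ideal generated by the $k$ entries of $x-Mz$.

**Step 4: counting monomials.** For each $j$, let $V_j$ consist of the degree-$j$ parts of those members of $V$ that have degree at most $j$. Only finitely many $V_j$ are nonzero, and each has dimension at most $r$.

Choose linear coordinates $y_1,\dots,y_{m+k}$ on the space of pairs $(x,z)$ that satisfy Theorem B.3 for all the $V_j$. Choose them also so that the subspace $\{y_{m+1}=\dots=y_{m+k}=0\}$ has the form $\{x=Mz\}$, which is another nonempty Zariski open condition. Then $I_M=(y_{m+1},\dots,y_{m+k})$.

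Take a nonzero $f\in V\cap I_M^D$. Its top-degree form belongs to some $V_j$. The leading monomial of this form factors as $\omega\omega'$, where $\omega'$ is a product of $D$ variables from $y_{m+1},\dots,y_{m+k}$.

By Theorem B.3, replacing $\omega'$ by any monomial of degree $D$ in $y_1,\dots,y_{m+1}$ again gives a leading monomial of $V_j$. There are $\binom{m+D}{D}$ such monomials, and polynomials with distinct leading monomials are linearly independent. Therefore
$$r\ \ge\ \dim V_j\ \ge\ \binom{m+D}{D}.\qquad ∎$$
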